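# OPTIMUM LOCAL KERNEL SEQUENCES FOR THE REFLECTION ESTIMATOR OF CERTAIN DISCONTINUOUS DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Huang found the best fixed nonnegative kernel and the best bandwidth for Schuster's reflection estimator of a density $f$ that jumps at the finite endpoints of its support. The resulting integrated mean square error (IMSE) has order $n^{-3/4}$. We find the optimum when the shape of the nonnegative kernel may also vary with $n$, subject to a locality condition of Lindeberg type. Suppose that $f''$ is square-integrable on the support. On a half-line, a vanishing asymmetry in the kernel lowers the IMSE of the same estimator to $O(n^{-4/5})$. On a bounded interval this is possible exactly when $f'/f$ has the same value at both endpoints. Otherwise the order remains $n^{-3/4}$, and the constant is lowered unless the endpoint values of $ff'$ sum to zero. For nonexponential $f$ we obtain the exact constants, and we attain them with a data-based estimator that does not know the positions of the endpoints. We also treat signed kernels with shrinking supports, and show that the locality condition cannot be dropped.

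*Key words and phrases:* Boundary bias, reflection estimator, asymmetric kernels, optimal kernels, optimal bandwidths, unknown endpoints.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ that vanishes outside $I=[\alpha,\beta]$ or $I=[\alpha,\infty)$. In the second case we write $\beta=\infty$ and delete all terms that refer to the right endpoint. The reflection estimator of Schuster (1985) is

$$\hat f_n(x)=n^{-1}\sum_{i=1}^n\,[k(x-X_i)+k(2\alpha-x-X_i)+k(2\beta-x-X_i)],\qquad x\in I, \tag{1.1}$$

and zero elsewhere. A *kernel* is a function $k\in L^1\cap L^2$ with $\int k=1$, and it is nonnegative unless called *signed*. The bandwidth has been absorbed in $k$, so that the customary choice is $k(z)=b^{-1}w(z/b)$. The criterion is the IMSE

$$\hat R_n(f,k)=\int_I E[\hat f_n(x)-f(x)]^2dx. \tag{1.2}$$

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms of a function on its domain, and $H^s$ for the $L^2$-Sobolev space on $I$. Two families of densities will be considered:

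$\mathcal F(\alpha,\infty)$: *$f$ is bounded and continuously differentiable on $[\alpha,\infty)$, $\|f'\|<\infty$ and $f(\alpha)>0$;*

$\mathcal F(\alpha,\beta)$: *$f$ is continuously differentiable on $[\alpha,\beta]$, $f(\alpha)>0$ and $f(\beta)>0$.*

For a smooth density on the whole line, the classical optimum for the ordinary kernel estimator (Epanechnikov (1969)) is

$$w_0(z)=\tfrac34(1-z^2)_+,\qquad \mathrm{IMSE}\sim\tfrac34(\|f''\|^2/15)^{1/5}n^{-4/5}. \tag{1.3}$$

The effect of jumps in $f$ or its derivatives was studied by van Eeden (1985), Cline (1990) and Cline and Hart (1991). Ghosh and Huang ((1992), Theorem 2.1) optimized (1.1) over bandwidths and fixed shapes $w\ge0$ with finite variance. When $S=f'(\alpha)^2+f'(\beta)^2>0$, their solution can be written as

$$w_2(z)=\frac{\cosh u\sin u+\sinh u\cos u}{2\sinh(\pi/2)},\qquad u=(\pi/2-|z|)_+, \tag{1.4}$$

with bandwidth $(2/(nS))^{1/4}$ and

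$$\hat R_n\sim 2^{-5/4}\coth(\pi/2)\,S^{1/4}n^{-3/4}. \tag{1.5}$$

They also observed that a fixed asymmetric shape gives only the order $n^{-1/2}$.

The order $n^{-4/5}$ is known to be attainable if (1.1) is replaced by another estimator. One can use boundary kernels (see Jones (1993)), or reflections at several scales with signed weights (Mynbaev and Martins-Filho (2019)). Closest to the present work are the nonnegative methods of Zhang, Karunamuni and Jones (1999), Hall and Park (2002) and Karunamuni and Alberts (2005). They cancel the boundary bias by transforming the data, or by translating the kernel by an amount depending on $x$, with the help of an estimate of $f'(\alpha)/f(\alpha)$. The use of this ratio for boundary correction is due to these authors.

The purpose of this paper is to show that (1.5) can be beaten by the estimator (1.1) itself, and to determine by exactly how much. Call a sequence of kernels $k_n$ *local* if

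$$\int_{|z|>\varepsilon}k_n(z)dz=o\left(\int\min(z^2,1)k_n(z)dz\right)\quad\text{for every }\varepsilon>0. \tag{1.6}$$

Every sequence admitted by Ghosh and Huang is local, by dominated convergence. So is every sequence whose supports shrink to $\{0\}$, however slowly and whatever the shapes.

Our main result (Theorem 2.1) gives the asymptotic minimum of (1.2) over all local sequences, for each fixed $f\in H^2$ in either family other than the exponential densities, for which the bias can be removed entirely. The optimum kernels are explicit and in general slightly asymmetric. They give the order $n^{-4/5}$ on a half-line, and the estimate remains a probability density. Section 3 compares the minimum with (1.3) and (1.5). Section 4 treats signed kernels with shrinking supports, and nonlocal kernels. Section 5 attains the minimum with all constants and endpoints estimated. Our lower bounds concern estimators of the form (1.1); they are not minimax bounds over all estimators.

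## 2. A tilted kernel and the main result

Put $M=f(\alpha)^2+f(\beta)^2$ and

$$\lambda=\frac{f(\alpha)f'(\alpha)+f(\beta)f'(\beta)}{M},\qquad D=\frac{[f(\alpha)f'(\beta)-f(\beta)f'(\alpha)]^2}{M}. \tag{2.1}$$

Then

$$D=S-M\lambda^2=[f'(\alpha)-\lambda f(\alpha)]^2+[f'(\beta)-\lambda f(\beta)]^2. \tag{2.2}$$

On a half-line, $\lambda=f'(\alpha)/f(\alpha)$ and $D=0$ always. For $f\in H^2$ put $J=\|f''-\lambda f'\|^2$.

Let $w$ be a symmetric kernel that vanishes outside $[-a,a]$ and is nonincreasing on $[0,a]$. Both $w_0$ and $w_2$ are of this kind. Define the *tilted kernel*

$$k_{w,b,t}(z)=b^{-1}w(z/b)+t\,\mathrm{sgn}(z)\int_{|z|/b}^\infty w(u)du. \tag{2.3}$$

The second term is odd, and its modulus is at most $ab|t|$ times the first. Hence (2.3) is a probability density when $ab|t|\le1$. So is the corresponding $\hat f_n$ if also $ab\le\beta-\alpha$.

For the first part of the theorem we need only the following condition, which is weaker than $f\in H^2$:

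$$\int_\alpha^{\beta-h}[f'(x+h)-f'(x)]^2dx=o(h)\quad\text{as }h\downarrow0. \tag{2.4}$$

**THEOREM 2.1.** *Let $f\in\mathcal F(\alpha,\beta)$ or $\mathcal F(\alpha,\infty)$.*

(i) *If $D>0$ and (2.4) holds, then every local sequence satisfies*

$$\liminf n^{3/4}\hat R_n(f,k_n)\ge 2^{-5/4}\coth(\pi/2)\,D^{1/4}. \tag{2.5}$$

*The bound is attained, as a limit, by $k_n^*=k_{w_2,b_n,\lambda}$ with $b_n=(2/(nD))^{1/4}$.*

(ii) *If $D=0$, $f\in H^2$ and $J>0$, then every local sequence satisfies*

$$\liminf n^{4/5}\hat R_n(f,k_n)\ge\tfrac34(J/15)^{1/5}. \tag{2.6}$$

*The bound is attained, as a limit, by $k_n^*=k_{w_0,b_n,\lambda}$ with $b_n=(15/(nJ))^{1/5}$.*

(iii) *If $f\in H^2$ and $D=J=0$, that is, if $f$ is proportional to $e^{\lambda x}$ on $I$, then $k_{w_0,b,\lambda}$ makes $\hat f_n$ exactly unbiased for all small $b$. For every $c_n\to\infty$ some local sequence has $\hat R_n=O(c_n/n)$, while $n\hat R_n\to\infty$ for every local sequence.*

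*In (i) and (ii), every local sequence that attains the bound as a limit satisfies $\|k_n-k_n^*\|_1\to0$.*

Some remarks are in order before the proof. The asymmetry of $k_n^*$ has relative size $O(b_n)$, so it cannot be seen if the shape is fixed before $n$ grows. Acting on the jump of $f$, it creates a boundary bias with exactly the same profile as the bias that reflection creates from the slope of $f$. At one endpoint the two can be made to cancel. At two endpoints a single tilt must serve both, and $D$ is the residual sum of squares.

Some hypothesis beyond the continuity of $f'$ is needed even for (1.5), although none is stated by Ghosh and Huang. For small $c>0$ take

$$f(x)=1+c\Big[x-\tfrac12+\sum_{i\ge1}2^{-5i/4}\cos(2^i\pi x)\Big],\qquad 0\le x\le1.$$

This density is continuously differentiable and has $S>0$. Under a symmetric kernel of small support, passing from $f$ to $E\hat f_n$ multiplies the coefficient of $\cos(l\pi x)$ by $\int k(z)\cos(l\pi z)dz$. For $k=b^{-1}w_2(\cdot/b)$, a single frequency $2^i\asymp1/b$ therefore contributes a squared bias of order $b^{5/2}$, which exceeds the order $b^3$ underlying (1.5).

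The proof requires some notation and two lemmas. Let $\Phi g(x)=g(x)+g(2\alpha-x)+g(2\beta-x)$ for $x\in I$, so that $\|\Phi g\|\le\sqrt3\|g\|$. The bias is $B_k=\Phi(k*f)-f$, and

$$\hat R_n(f,k)=\|B_k\|^2+n^{-1}E\|\Phi[k(\cdot-X_1)]\|^2-n^{-1}\|f+B_k\|^2. \tag{2.7}$$

Let $k$ be a possibly signed kernel vanishing outside $[-r,r]$, where $2r<\beta-\alpha$. Put $\mu_k=\int z^2k(z)dz$ and, for $x\ge0$,

$$U(x)=\int_x^\infty[k(z)-k(-z)]dz,\qquad V(x)=V_k(x)=\int(|z|-x)_+k(z)dz. \tag{2.8}$$

If $k\ge0$, then $V\ge0$ and $\|V\|_1=\mu_k/2$.

For a function $g$ on $I$, let $g_e$ and $g_o$ be its extensions to $\mathbb R$ that are respectively even and odd about each finite endpoint. For $\psi$ vanishing outside $[0,r]$, define on $I$

$$\begin{aligned}\Gamma_\psi g(x)&=g(\alpha)\psi(x-\alpha)-g(\beta)\psi(\beta-x),\\ A_\psi g(x)&=\tfrac12\int_0^r\psi(u)[g_e(x+u)+g_e(x-u)]du.\end{aligned} \tag{2.9}$$

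Since $\int_I[g_e(x+u)^2+g_e(x-u)^2]dx=2\|g\|^2$, Minkowski's inequality gives

$$\|A_\psi g\|\le\|\psi\|_1\|g\|\le r^{1/2}\|\psi\|\,\|g\|. \tag{2.10}$$

The two terms of $\Gamma_\psi g$ have disjoint supports. Completing the square therefore gives

$$\|\Gamma_Vf'-\Gamma_Uf\|^2=D\|V\|^2+M\|U-\lambda V\|^2. \tag{2.11}$$

**LEMMA 2.1.** *Let $k$ be a possibly signed kernel vanishing outside $[-r,r]$, where $2r<\beta-\alpha$.*

(a) *If $f\in H^2$, then*

$$B_k=\Gamma_Vf'-\Gamma_Uf+A_Vf''-A_Uf'. \tag{2.12}$$

(b) *If $k\ge0$ and (2.4) holds, then*

$$\|B_k-\Gamma_Vf'+\Gamma_Uf\|\le\varepsilon(r)(\|U\|+\|V\|),$$

*where $\varepsilon(r)$ does not depend on $k$ and tends to zero with $r$.*

(c) *The ratio $E\|\Phi[k(\cdot-X_1)]\|^2/\|k\|^2$ differs from $1$ by at most $2r\sup f$.*

PROOF. For almost all $y$ within distance $r$ of $I$,

$$f(y)=\tfrac12(f_e+f_o)(y),\qquad f(2\alpha-y)+f(2\beta-y)=\tfrac12(f_e-f_o)(y).$$

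Use the first identity at $y=x-z$ and the second at $y=x+z$. Writing $\Delta_zg=g(\cdot+z)+g(\cdot-z)-2g$, we obtain

$$B_k(x)=\tfrac12\int k(z)\Delta_zf_e(x)dz-\tfrac12\int k(z)[f_o(x+z)-f_o(x-z)]dz. \tag{2.13}$$

In the sense of distributions, $\Delta_zg=(|z|-|\cdot|)_+*g''$ and $g(\cdot+z)-g(\cdot-z)=\mathrm{sgn}(z)1_{[-|z|,|z|]}*g'$. Thus the two integrals in (2.13) are $V(|\cdot|)*(f_e)''$ and $U(|\cdot|)*(f_o)'$. Within distance $r$ of $I$, with $\delta_x$ denoting the unit mass at $x$,

$$(f_o)'=(f')_e+2f(\alpha)\delta_\alpha-2f(\beta)\delta_\beta,\qquad (f_e)''=(f'')_e+2f'(\alpha)\delta_\alpha-2f'(\beta)\delta_\beta.$$

This proves (a).

For (b), the evaluation of the second term of (2.13) remains valid, because it used only $f\in H^1$. Choose a smooth function $\varphi$ of bounded support with $\varphi'=f'$ at the finite endpoints. The first term of (2.13), with $\varphi$ in place of $f$, equals $\Gamma_Vf'+A_V\varphi''$. In view of (2.10), it remains to bound $\int k(z)\Delta_zg\,dz$ for $g=(f-\varphi)_e$.

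Take norms of $g$ and its differences over one period, or over $\mathbb R$ if $\beta=\infty$, and put $\nabla_yg=g(\cdot+y)-g$. The function $g'$ is continuous, since it vanishes at the endpoints. Hence the points $x$ for which $[x,x+y]$ contains a point of reflection contribute $o(y)$ to $\|\nabla_yg'\|^2$. The other points contribute $o(y)$ by (2.4). Thus

$$\eta(r)=\sup_{0<y\le r}y^{-1}\|\nabla_yg'\|^2\to0\quad\text{as }r\to0.$$

Now $\Delta_z=-\nabla_z^*\nabla_z$, and all these operators commute. For $0\le z\le y\le r$ it follows that

$$\langle\Delta_zg,\Delta_yg\rangle=\|\nabla_z\nabla_yg\|^2\le z^2\|\nabla_yg'\|^2\le\eta(r)z^2y\le3\eta(r)\int_0^\infty(z-x)_+(y-x)_+dx,$$

because the last integral equals $z^2y/2-z^3/6$. Since $\Delta_z=\Delta_{|z|}$, integration against $k(z)k(y)$ gives $\|\int k(z)\Delta_zg\,dz\|^2\le3\eta(r)\|V\|^2$. This proves (b).

For (c), the ratio $\|\Phi[k(\cdot-y)]\|^2/\|k\|^2$ equals $1$ when $y\in I$ is at distance at least $r$ from the endpoints. For other $y\in I$, at most two terms of $\Phi$ are present, and the ratio lies in $[0,2]$. □

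For the tilted kernel (2.3) we have $V(x)=bV_w(x/b)$ and, exactly, $U=tV$. Hence (2.12) becomes

$$B_k=\Gamma_V(f'-tf)+A_V(f''-tf'). \tag{2.14}$$

The next lemma restates the extremal properties of $w_2$ and $w_0$, due to Ghosh and Huang and to Epanechnikov, with remainder terms.

**LEMMA 2.2.** *Every kernel $w\ge0$ of bounded support satisfies*

$$\|w\|^2+2\|V_w\|^2\ge\tfrac12\coth(\pi/2)+\|w-w_2\|^2, \tag{2.15}$$

$$\|w\|^2+\tfrac{15}4\mu_w^2\ge\tfrac34+\|w-w_0\|^2. \tag{2.16}$$

*Equality holds in (2.15) for $w=w_2$ and in (2.16) for $w=w_0$.*

PROOF. On $[0,\pi/2]$ put $u=\pi/2-x$ and $s=\sinh(\pi/2)$. Direct calculation gives

$$V_{w_2}=\frac{\cosh u\sin u-\sinh u\cos u}{2s},\qquad w_2'=-\frac{\cosh u\cos u}{s},\qquad w_2''=-2V_{w_2}.$$

Also $V_w''(x)=w(x)+w(-x)$ and $V_w'(0)=-1$. Two integrations by parts yield

$$\langle w,w_2\rangle+2\langle V_w,V_{w_2}\rangle=[w_2V_w'-w_2'V_w]_0^{\pi/2}=\tfrac12\coth(\pi/2)+V_w(\pi/2)/s.$$

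The last term is nonnegative, and it vanishes for $w=w_2$. Expanding $\|w-w_2\|^2+2\|V_w-V_{w_2}\|^2$ now gives (2.15).

Next, $\|w_0\|^2=3/5$ and $\langle w,w_0\rangle\ge\frac34(1-\mu_w)$. Therefore

$$\|w\|^2+\tfrac{15}4\mu_w^2\ge\|w-w_0\|^2+\tfrac34+\tfrac{15}4(\mu_w-\tfrac15)^2,$$

with equality for $w_0$, which has $\mu_{w_0}=1/5$. □

PROOF OF THEOREM 2.1. Suppose first that $k=k_n$ vanishes outside $[-r_n,r_n]$, where $r_n\to0$. Then $\|k\|^2\ge1/(2r_n)\to\infty$, while $\|f+B_k\|\le\sqrt3\|f\|$. By (2.7) and Lemma 2.1(c),

$$\hat R_n(f,k)=\|B_k\|^2+(1+o(1))n^{-1}\|k\|^2. \tag{2.17}$$

Put $Y=U-\lambda V$. In case (i), the quadratic form (2.11) is positive definite in $(U,V)$. Lemma 2.1(b) therefore gives

$$\|B_k\|^2\sim D\|V\|^2+M\|Y\|^2. \tag{2.18}$$

In case (ii), $f'=\lambda f$ at the finite endpoints. With $g=f''-\lambda f'$, (2.12) reads

$$B_k=-\Gamma_Yf+A_Vg-A_Yf'.$$

Here $\|\Gamma_Yf\|^2=M\|Y\|^2$, and $\|A_Yf'\|=o(\|Y\|)$ by (2.10). Since $V\ge0$, continuity of translation in $L^2$ gives $\|A_Vg-\mu_kg/2\|=o(\mu_k)$. Moreover $\langle\Gamma_Yf,g\rangle=o(\|Y\|)$, because $\Gamma_Yf$ vanishes outside a set of measure at most $2r_n$. Consequently

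$$\|B_k\|^2\sim J\mu_k^2/4+M\|Y\|^2. \tag{2.19}$$

Since $\mu_k\le2r_n^{1/2}\|V\|$, in both cases we have $\mu_k=O(\|B_k\|)$.

Write $k=b_n^{-1}v_n(\cdot/b_n)$, with $b_n$ as in the theorem. Relations (2.17)–(2.19) become

$$\hat R_n(f,k)\sim M\|Y\|^2+(nb_n)^{-1}\begin{cases}\|v_n\|^2+2\|V_{v_n}\|^2&\text{in case (i)},\\[2pt] \|v_n\|^2+\frac{15}4\mu_{v_n}^2&\text{in case (ii)}.\end{cases} \tag{2.20}$$

Lemma 2.2 gives (2.5) and (2.6). Let $w$ denote $w_2$ in case (i) and $w_0$ in case (ii). For $k_n^*$ we have $Y=0$, $V_{v_n}=V_w$, $\mu_{v_n}=\mu_w$ and $\|v_n-w\|=O(b_n)$, so the bounds are attained. Conversely, if a bound is attained, Lemma 2.2 forces $\|v_n-w\|\to0$. As $w$ has bounded support, $\|v_n-w\|_1=2\int(w-v_n)_+\to0$, and hence $\|k_n-k_n^*\|_1\to0$.

Now let $k_n$ be any local sequence, and put $s_n=\int\min(z^2,1)k_n(z)dz$. By (1.6) and a diagonal argument, there are $r_n\to0$ such that $\varepsilon_n=\int_{|z|>r_n}k_n=o(s_n)$. Let

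$$\bar k_n=(1-\varepsilon_n)^{-1}k_n1_{[-r_n,r_n]}.$$

Then $\mu_{\bar k_n}\sim s_n$ and $\|k_n-\bar k_n\|_1=2\varepsilon_n$. In cases (i) and (ii), therefore,

$$\|B_{k_n}-B_{\bar k_n}\|\le2\sqrt3\,\varepsilon_n\|f\|=o(\mu_{\bar k_n})=o(\|B_{\bar k_n}\|).$$

Since $k_n\ge(1-\varepsilon_n)\bar k_n\ge0$, the last two terms of (2.7) for $k_n$ total at least $(1-o(1))n^{-1}\|\bar k_n\|^2$. Thus $\hat R_n(f,k_n)\ge(1-o(1))\hat R_n(f,\bar k_n)$. The lower bounds and the final assertion of the theorem pass from $\bar k_n$ to $k_n$.

In case (iii), $f'-\lambda f$ is constant and vanishes at $\alpha$, so it is identically zero. Unbiasedness follows from (2.14), and the choice $b=1/c_n$ gives $\hat R_n=O(c_n/n)$. The variance bound of the preceding paragraph shows that $n\hat R_n\to\infty$ for every local sequence. □

## 3. Relative efficiency of tilted and symmetric kernels

Let $f\in H^2$ and $S>0$. A symmetric kernel has $U=0$, and Lemma 2.1 then gives $\|B_k\|^2\sim S\|V\|^2$ as its support shrinks. The proof above consequently shows that (1.5) is the optimum over all *symmetric* local sequences. The entire gain in Theorem 2.1 is thus due to asymmetry.

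The limiting ratio of the IMSE under the tilted kernel to the IMSE (1.5) is

$$(D/S)^{1/4}=(1-M\lambda^2/S)^{1/4}. \tag{3.1}$$

This is less than one unless $\lambda=0$, and it is zero on a half-line. Table 1 gives some values.

*Table 1. Efficiency of the best fixed kernel relative to the tilted kernel.*

| Density | $D/S$ | $(D/S)^{1/4}$ |
|---|---|---|
| symmetric about the midpoint of $[\alpha,\beta]$ | $1$ | 1 |
| standard normal truncated to $[0,1]$ | $e/(e+1)$ | .925 |
| $x+1/2$ on $[0,1]$ | $1/5$ | .669 |
| standard normal truncated to $[1,2]$ | $e^3/[(e^3+1)(e^3+4)]$ | .446 |
| $2x^{-2}$ on $[1,2]$ | $16/1105$ | .347 |
| any $f\in\mathcal F(\alpha,\infty)\cap H^2$ with $f'(\alpha)\ne0$ | $0$ | 0 |

Consider next the value (1.3), with the norm taken over $I$. This is what one obtains by using $w_0$ in the interior together with a correction that makes the boundary contribution negligible. When $D=0$ we have $f'^2=\lambda ff'$ at the endpoints, and integration by parts gives

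$$J=\|f''\|^2-\lambda^2\int_If(x)f''(x)dx. \tag{3.2}$$

For $\lambda\ne0$, the tilted reflection estimator is therefore better than (1.3) when $\int ff''>0$, and worse when $\int ff''<0$. In particular, it is strictly better for every convex density in $\mathcal F(\alpha,\infty)\cap H^2$. For the Pareto density $\theta(1+x)^{-\theta-1}$, $x\ge0$, one finds

$$J/\|f''\|^2=[(\theta+2)(2\theta+3)]^{-1}.$$

At $\theta=1$ the IMSE is asymptotically $15^{-1/5}\approx.582$ times (1.3).

## 4. Alternative classes of kernels

We first drop nonnegativity. The number $D$ then becomes the first in a sequence of obstructions. Put $g_0=f$. As far as the smoothness of $f$ permits, define $\lambda_i$ and $D_i$ by (2.1), with $f'$ replaced by $g_i'$ and $f$ unchanged, and put

$$g_{i+1}=g_i''-\lambda_if'. \tag{4.1}$$

Thus $\lambda_0=\lambda$ and $D_0=D$. On a half-line every $D_i$ is zero.

**THEOREM 4.1.** *Let $j\ge0$ and $q=4j+4$. Let $f\in H^{2j+2}$ belong to $\mathcal F(\alpha,\beta)$ or $\mathcal F(\alpha,\infty)$, and suppose that $D_i=0$ for $i<j$. Consider all sequences of signed kernels whose supports shrink to $\{0\}$.*

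(i) *If $D_j>0$, then every such sequence satisfies*

$$\liminf n^{1-1/q}\hat R_n(f,k_n)\ge\frac{(2D_j)^{1/q}}{q\sin(\pi/q)}, \tag{4.2}$$

*and some such sequence attains the bound as a limit.*

(ii) *If $D_j=0$, then some such sequence has $\hat R_n=O(n^{-q/(q+1)})$.*

On a bounded interval, the first nonzero $D_j$ thus selects one of the orders $n^{-3/4},n^{-7/8},n^{-11/12},\dots$. For $j=0$ the bound is $2^{-5/4}D^{1/4}$, so nonnegativity costs only the factor $\coth(\pi/2)\approx1.09$. The pointwise minimization in (4.5) below is the method of Watson and Leadbetter (1963); see Cline (1990) and Cline and Hart (1991) for nonsmooth densities.

PROOF. Say that a signed kernel $k$ vanishing outside $[-r,r]$ is of *class $j$* if $\int z^{2i}k(z)dz=0$ for $1\le i\le j$. For such a kernel put

$$V_i(x)=\frac1{(2i+1)!}\int(|z|-x)_+^{2i+1}k(z)dz,\qquad U_i=U-\sum_{l<i}\lambda_lV_l.$$

For $i<j$ we have $V_{i+1}''=V_i$ and $V_{i+1}'(0)=0$. Hence $V_i(|\cdot|)$ is the second distributional derivative of $V_{i+1}(|\cdot|)$. As in Lemma 2.1(a), this gives

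$$A_{V_i}g=\Gamma_{V_{i+1}}g'+A_{V_{i+1}}g''\qquad(g\in H^2).$$

We claim that, for $0\le i\le j$,

$$B_k=\Gamma_{V_i}g_i'-\Gamma_{U_i}f+A_{V_i}g_i''-A_{U_i}f'. \tag{4.3}$$

For $i=0$ this is (2.12). If $D_i=0$, then $g_i'=\lambda_if$ at the endpoints, so the right-hand side of (4.3) equals $-\Gamma_{U_{i+1}}f+A_{V_i}g_{i+1}-A_{U_{i+1}}f'$. The preceding identity completes the induction.

If $D_j>0$, then (4.3), (2.10) and the analogue of (2.11) give, uniformly over class $j$ as $r\to0$,

$$\|B_k\|^2=(1+O(r^{1/2}))\,(D_j\|V_j\|^2+M\|U_{j+1}\|^2). \tag{4.4}$$

Let $p$ be the even part of $k$, let $P$ be its Fourier transform, and write $\delta=\delta_0$. The derivative of order $2j+2$ of $\frac12V_j(|\cdot|)$ is $p-\delta$. By Plancherel's theorem,

$$\begin{aligned}\frac{\|p\|^2}n+D_j\|V_j\|^2&=\frac1{2\pi}\int\left[\frac{P(t)^2}n+\frac{2D_j(1-P(t))^2}{t^q}\right]dt\\&\ge\frac1{2\pi}\int\frac{dt}{n+t^q/(2D_j)}=\frac{(2D_j)^{1/q}}{q\sin(\pi/q)}\,n^{1/q-1}.\end{aligned} \tag{4.5}$$

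The integrand is minimized by $P(t)=1/(1+(bt)^q)$, where $b=(2nD_j)^{-1/q}$.

To prove (4.2) for arbitrary $k=k_n$, we reduce to class $j$. Let $\chi$ be the triangular density on $[-1/\log n,1/\log n]$. Its Fourier transform takes values in $[0,1]$. Define $\tilde k$ by

$$\delta-\tilde k=(\delta-\chi)^{*j}*(\delta-k).$$

The even part of the right-hand side has Fourier transform $O(t^{2j+2})$ at zero, so $\tilde k$ is of class $j$. Its support shrinks to $\{0\}$, and

$$\|\tilde k\|\le\|k\|+2^j\|\chi\|=\|k\|+O(\log^{1/2}n).$$

Since $D_j>0$, the interval is bounded. The functions $e_l(x)=\cos[l\pi(x-\alpha)/(\beta-\alpha)]$, $l\ge0$, form an orthogonal basis on $I$ and are even about both endpoints. For large $n$, therefore, $\int_IB_ke_l=\int_{\mathbb R}(k*f-f)e_l$, and likewise for $\tilde k$. Passing from $k$ to $\tilde k$ multiplies each of these coefficients by a number in $[0,1]$. Hence $\|B_{\tilde k}\|\le\|B_k\|$. By (2.7) and Lemma 2.1(c), for each $\varepsilon>0$ and large $n$,

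$$\hat R_n(f,k)\ge(1-\varepsilon)(n^{-1}\|\tilde k\|^2+\|B_{\tilde k}\|^2)-O(n^{-1}\log n).$$

Now (4.4) and (4.5), applied to $\tilde k$, give (4.2).

For the upper bounds, let $w$ and $\Psi$ have Fourier transforms $1/(1+t^q)$ and $(-1)^jt^{2j+2}/(1+t^q)$, so that $\Psi^{(2j+2)}=w-\delta$. By partial fractions, $\Psi$ is a linear combination of functions $e^{-c|z|}$ with $\operatorname{Re}c>0$. Let $\zeta$ be smooth, even, of bounded support and equal to $1$ near zero. Put

$$\Psi_a=\Psi\,\zeta(\cdot/a),\qquad v_a=\delta+\Psi_a^{(2j+2)}.$$

Then $v_a$ is a symmetric signed kernel of class $j$. As $a\to\infty$, $v_a\to w$ and $\Psi_a\to\Psi$ in $L^2$. Take $p=b^{-1}v_a(\cdot/b)$, compute the $V_i$ from $p$, and set

$$k(z)=p(z)-\tfrac12\mathrm{sgn}(z)\sum_{i=0}^j\lambda_iV_i'(|z|).$$

This kernel has the same $V_i$ as $p$. It satisfies $U_{j+1}=0$ and, for fixed $a$, $\|k-p\|^2=O(b)$.

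In case (i) choose $b=(2nD_j)^{-1/q}$. By (4.4),

$$\hat R_n(f,k)\sim(nb)^{-1}(\|v_a\|^2+\|\Psi_a\|^2).$$

The minimum in (4.5) equals $(nb)^{-1}(\|w\|^2+\|\Psi\|^2)$. Letting $a$ grow sufficiently slowly with $n$ therefore attains (4.2).

In case (ii) keep $a$ fixed. Then $B_k=A_{V_j}g_{j+1}$, so $\|B_k\|=O(b^{2j+2})$ by (2.10). The choice $b=n^{-1/(q+1)}$ completes the proof. □

We return to nonnegative kernels. One might hope to replace (1.6) by the requirement that $\int z^2k_n(z)dz\to0$. The next result shows that Theorem 2.1 would then fail, because a faint tail in the kernel can encode the whole of $f$.

**THEOREM 4.2.** *Let $f\in\mathcal F(0,\infty)$ have a finite mean. Suppose that $f'<0$ and that $\log(-f')$ is Lipschitz on $[0,\infty)$. Then for every $c_n\to\infty$ there are kernels $k_n\ge0$ with $\int z^2k_n(z)dz\to0$, $B_{k_n}=0$ and $\hat R_n(f,k_n)=O(c_n/n)$.*

The density $2(1+x)^{-3}$ satisfies these hypotheses as well as those of Theorem 2.1(ii). The proof starts from the classical formula for the stationary density of a reflected random walk (Feller (1971); see Peigné and Woess (2006)).

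PROOF. Let $K$ be the Lipschitz constant, and put $\rho(z)=-f'(-z)/f(0)$ for $z\le0$ and $\rho(z)=0$ otherwise. This is a bounded density with a finite second moment. For $x>0$,

$$(\rho*f)(x)+(\rho*f)(-x)=-\frac1{f(0)}\int_0^\infty\frac{d}{dy}[f(y)f(x+y)]dy=f(x).$$

Hence $\rho*f-f$ is odd. Let $h=1/c_n$, $p=e^{-Kh}(2h)^{-1}1_{[-h,h]}$ and $k_n=p+\rho-p*\rho$.

We have $p*\rho\le\rho$ on $(-\infty,-h)$ by the Lipschitz condition, $p*\rho\le p$ on $[-h,h]$, and $p*\rho=0$ on $(h,\infty)$. Thus $k_n\ge0$. Also

$$\int k_n=1,\qquad\int z^2k_n(z)dz=(1-e^{-Kh})\int z^2\rho(z)dz\to0,\qquad\|k_n\|^2=O(c_n).$$

Finally, $k_n*f-f=(\delta-p)*(\rho*f-f)$ is odd, so $\Phi$ annihilates it. The result follows from (2.7). □

## 5. Unknown endpoints and constants

The kernel $k_n^*$ depends on $f$ only through $\lambda$ and one of $D$ and $J$. We now show that these numbers, the endpoints, and the choice between cases (i) and (ii) can all be taken from the data. Only whether $\beta$ is finite is assumed known. Ghosh and Huang suggested using the sample extremes as endpoints, but did not analyze the resulting IMSE. A different way of estimating the endpoints is studied by Moriyama (2017).

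Use the first $m=\lceil n/\log n\rceil$ observations as a pilot sample. Let $\hat\alpha$ and $\hat\beta$ be its minimum and maximum, with $\hat\beta=\infty$ on a half-line. For a cell width $h$, let $y_i$ be the height of the pilot histogram on $[ih,(i+1)h)$.

First take $h=n^{-1/4}$. If $i$ and $i+1$ index the first two cells contained in $[\hat\alpha,\hat\beta]$, estimate $f(\alpha)$ by $y_i$ and $f'(\alpha)$ by $(y_{i+1}-y_i)/h$. Use the last two cells in the same way at a finite $\beta$. Substitution in (2.1) gives $\hat\lambda$ and $\hat D$.

Next take $h=n^{-1/8}$ and put

$$\hat J=\frac1{\log n}+h\sum_i\left[\frac{y_{i+1}-2y_i+y_{i-1}}{h^2}-\hat\lambda\,\frac{y_{i+1}-y_i}h\right]^2, \tag{5.1}$$

summing over those $i$ for which all three cells lie in $[\hat\alpha,\min(\hat\beta,\hat\alpha+\log n)]$. Choose

$$(w,\hat b)=\begin{cases}\big(w_2,\,(2/(n\hat D))^{1/4}\big)&\text{if }\hat D>n^{-1/5},\\[2pt]\big(w_0,\,(15/(n\hat J))^{1/5}\big)&\text{otherwise}.\end{cases} \tag{5.2}$$

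Let $\tilde f_n$ be the estimator (1.1) with endpoints $\hat\alpha,\hat\beta$ and kernel $k_{w,\hat b,\hat\lambda}$, computed from the $N$ nonpilot observations that fall in $[\hat\alpha,\hat\beta]$. If some quantity is undefined, or if one of the conditions

$$N\ge1,\qquad\hat b\ge1/n,\qquad2\hat b|\hat\lambda|\le1,\qquad4\hat b<\hat\beta-\hat\alpha \tag{5.3}$$

fails, let $\tilde f_n$ be uniform on $[\hat\alpha,\hat\alpha+1]$. Thus $\tilde f_n$ is always a probability density, bounded by a constant multiple of $n$.

**THEOREM 5.1.** *Let $f\in H^2$ belong to $\mathcal F(\alpha,\beta)$ or $\mathcal F(\alpha,\infty)$, and put $\tilde R_n=E\int_{\mathbb R}(\tilde f_n-f)^2$. If $D>0$, then*

$$\limsup n^{3/4}\tilde R_n\le2^{-5/4}\coth(\pi/2)\,D^{1/4}.$$

*If $D=0$, then $\limsup n^{4/5}\tilde R_n\le\frac34(J/15)^{1/5}$.*

PROOF. Let $\Omega_n$ be the event on which the following hold.

(a) Each finite endpoint is estimated to within $n^{-9/10}$, and $N\ge n-2m$.

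(b) Every cell of width $h=n^{-1/4}$ within $4h$ of a finite endpoint has $|y_i-Ey_i|\le(mh)^{-1/2}\log n$.

(c) The empirical distribution function $F_m$ of the pilot sample and the true distribution function $F$ satisfy $\sup|F_m-F|\le m^{-1/2}\log n$.

The pilot sample misses an end interval of length $n^{-9/10}$ with probability at most $\exp(-cmn^{-9/10})$ for some $c>0$. The number of nonpilot observations in the end intervals is binomial with mean $O(n^{1/10})$. Bernstein's inequality applies to this count and to the boundedly many counts in (b). For (c) we use $P(\sup|F_m-F|>t)\le2e^{-2mt^2}$ (Massart (1990)). Together these give $P(\Omega_n^c)=O(\exp(-c'\log^2n))$ for some $c'>0$. Since the loss is always $O(n)$, the complement of $\Omega_n$ contributes $o(n^{-1})$ to $\tilde R_n$. All estimates below are uniform on $\Omega_n$.

As $f\in H^2$, the derivative $f'$ is bounded and Hölder continuous with exponent $1/2$. By (a) and (b), the estimates of $f$ and $f'$ at the endpoints have errors $O(h^{1/2}+(mh^3)^{-1/2}\log n)=O(n^{-1/9})$. Hence

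$$\hat\lambda=\lambda+O(n^{-1/9}),\qquad\hat D^{1/2}=D^{1/2}+O(n^{-1/9}). \tag{5.4}$$

Since $2/9>1/5$, for large $n$ the first line of (5.2) is chosen exactly when $D>0$.

Consider (5.1), where $h=n^{-1/8}$. By (c), each difference quotient differs from its mean by $O(m^{-1/2}h^{-3}\log n)=O(n^{-1/9})$, and the cells have total length at most $\log n$. The means are averages of $f''$ and $f'$ against probability densities bounded by $1/h$ and supported on three adjacent cells. The maps sending a function to the step function of such averages have norm at most $\sqrt3$ on $L^2(I)$. They converge to the identity on continuous functions with compact support in the interior of $I$, and hence on all of $L^2(I)$. The range of summation exhausts $I$, so $\hat J\to J$. Because also $\hat J\ge1/\log n$, the conditions (5.3) hold for large $n$.

Condition on the pilot sample and on $N$, which together determine $\Omega_n$. The retained observations form a random sample from the density $f^\circ$ obtained by restricting $f$ to $[\hat\alpha,\hat\beta]$ and normalizing. By (a), the normalizing constant is $1+O(n^{-9/10})$, and

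$$\int_{\mathbb R}(f^\circ-f)^2=O(n^{-9/10}). \tag{5.5}$$

Apply (2.7), Lemma 2.1(c), (2.14) and (2.10) to $f^\circ$, and use (2.2) and (5.4). The conditional expectation of $\int(\tilde f_n-f^\circ)^2$ is at most

$$(1+o(1))\frac{\|w\|^2}{n\hat b}+\Big[\{D^{1/2}+O(n^{-1/9})\}\hat b^{3/2}\|V_w\|+\{J^{1/2}+O(n^{-1/9})\}\hat b^2\mu_w/2\Big]^2. \tag{5.6}$$

If $D>0$, then $\hat b\sim(2/(nD))^{1/4}$. By the case of equality in (2.15), the bound (5.6) is asymptotic to $2^{-5/4}\coth(\pi/2)D^{1/4}n^{-3/4}$.

If $D=0$, then $\hat b=O((n^{-1}\log n)^{1/5})$, so both error terms inside the square brackets are $o(n^{-2/5})$. For $J>0$, the case of equality in (2.16) shows that (5.6) is asymptotic to $\frac34(J/15)^{1/5}n^{-4/5}$. For $J=0$ it is $o(n^{-4/5})$, because $\hat J\to0$.

In each case, (5.5) and Minkowski's inequality allow $f^\circ$ to be replaced by $f$. □

## References

Botev, Z. I., Grotowski, J. F. and Kroese, D. P. (2010). Kernel density estimation via diffusion, *Ann. Statist.*, **38**, 2916–2957.

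Cline, D. B. H. (1990). Optimal kernel estimation of densities, *Ann. Inst. Statist. Math.*, **42**, 287–303.

Cline, D. B. H. and Hart, J. D. (1991). Kernel estimation of densities with discontinuities or discontinuous derivatives, *Statistics*, **22**, 69–84.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density, *Theory Probab. Appl.*, **14**, 153–158.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York.

Ghosh, B. K. and Huang, W.-M. (1992). Optimum bandwidths and kernels for estimating certain discontinuous densities, *Ann. Inst. Statist. Math.*, **44**, 563–577.

Hall, P. and Park, B. U. (2002). New methods for bias correction at endpoints and boundaries, *Ann. Statist.*, **30**, 1460–1479.

Jones, M. C. (1993). Simple boundary correction for kernel density estimation, *Statist. Comput.*, **3**, 135–146.

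Karunamuni, R. J. and Alberts, T. (2005). A generalized reflection method of boundary correction in kernel density estimation, *Canad. J. Statist.*, **33**, 497–509.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.*, **18**, 1269–1283.

Moriyama, T. (2017). A new method of joint nonparametric estimation of probability density and its support, arXiv:1704.08015.

Mynbaev, K. and Martins-Filho, C. (2019). Unified estimation of densities on bounded and unbounded domains, *Ann. Inst. Statist. Math.*, **71**, 853–887.

Peigné, M. and Woess, W. (2006). On recurrence of reflected random walk on the half-line, arXiv:math/0612306.

Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities, *Comm. Statist. Theory Methods*, **14**, 1123–1136.

van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous, *Ann. Inst. Statist. Math.*, **37**, 461–472.

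Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I, *Ann. Math. Statist.*, **34**, 480–491.

Zhang, S., Karunamuni, R. J. and Jones, M. C. (1999). An improved estimator of the density function at the boundary, *J. Amer. Statist. Assoc.*, **94**, 1231–1241.
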